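# How Far Can Slim Transforms Go? A Cubic Law for Exact Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact completion of an $n\times n\times n_3$ tensor by nuclear norm minimization in a transform domain. Slim transforms are observed to need fewer samples than square ones even at equal tubal rank, but existing guarantees do not say how large this gain can be. We determine it for a random Tucker tensor, whose tubal rank $r=\lfloor\beta n\rfloor$ does not depend on the transform. The best sampling threshold is
$$p=1-(1-\beta)^3 .$$
Below this rate, one competitor beats the true tensor under all transforms at once, including data-driven ones. Above it, a concatenation of boundedly many unitary transforms recovers the tensor exactly, once $n_3$ exceeds a constant. For small $\beta$, slim transforms thus lower the threshold from the $6\beta$ of the usual square transforms to $3\beta$, and no transform lowers it further.

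## 1 Introduction

A widely used approach to tensor completion applies a linear map $\mathbf T$ to every tube and minimizes the sum of the nuclear norms of the resulting slices. Exact recovery was first analyzed for the discrete Fourier transform (DFT) [1], and later for other orthogonal and unitary transforms [2, 3].

Slim transforms, which have more rows than columns, often work better in practice [4]. Ge, Chen, Chen and Jiang [5] state a guarantee for every injective $\mathbf T\in\mathbb C^{N_3\times n_3}$. For well-conditioned transforms with evenly spread entries, it asks for a sampling rate of order $(r/n)\log^2(nN_3)$. Their experiments show that zero-padding and concatenation enlarge the recovery region even when the tubal rank is unchanged. They explain this through energy terms in their proof, and they leave the optimal transform open.

However, a sufficient condition with unspecified constants cannot show that one transform beats another. The same holds for recent order-optimal results on matrix completion [6, 7]. Sharp thresholds are known in other settings, such as Gaussian measurements of a matrix, where about $6rn$ are needed [8, 9], and matrices with a missing block [10]. Lower bounds for sums of norms [11, 12] give orders of magnitude. To our knowledge, no sharp threshold optimized over the transform is known.

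In this paper, we find that threshold for a model in which the transform cannot help by changing the rank. We prove a lower bound for all transforms simultaneously and show that concatenations approach it. We also prove that, among balanced transforms, unbounded redundancy is needed to approach it, and that zero-padding the DFT never suffices.

Section 2 introduces the model. Section 3 states the results, Section 4 applies them to the transforms of [5], and Section 5 concludes. Proofs are in the appendices.

## 2 The Model and the Transforms

**Notations.** The frontal slices of $\mathcal X$ are $\mathcal X_k$. For matrices $A_1,\dots,A_{n_3}$ and $\mathbf t\in\mathbb C^{n_3}$, put $A(\mathbf t)=\sum_k t_kA_k$. The rows of $\mathbf T$ are $\mathbf t_1,\dots,\mathbf t_{N_3}$, so that
$$\|T(\mathcal X)\|_*=\sum_l\|\mathcal X(\mathbf t_l)\|_* .$$
The spectral, Frobenius and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. Inner products are linear in the second argument. We set $a=8/(3\pi)$.

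The parameters $n_3$ and $\beta,p\in(0,1)$ are fixed while $n\to\infty$. So is $\mathbf T$, except in Theorem 3.1. "With high probability" (w.h.p.) means with probability tending to one, and $o(\cdot)$ is understood in probability. Constants may depend on the fixed parameters unless they are called absolute.

### 2.1 Holding the Rank Fixed

**Definition 2.1 (Random Tucker model).** Let $r=\lfloor\beta n\rfloor$. Let $[U,U_\perp]$ and $[V,V_\perp]$ be $n\times n$ Haar unitary matrices, where $U,V$ have $r$ columns. Let $C_1,\dots,C_{n_3}$ be $r\times r$ Ginibre matrices, that is, matrices with i.i.d. $\mathcal{CN}(0,1/r)$ entries. All of these are independent. The unknown tensor has slices
$$\mathcal M_k=UC_kV^H .$$

For each $\mathbf T\ne0$, the tensor $T(\mathcal M)$ has tubal rank $r$ almost surely, with the same singular subspaces. Transforms therefore cannot be distinguished by the rank or by the incoherence of these subspaces.

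### 2.2 Balanced Transforms

**Definition 2.2 (Balanced transform).** We call $\mathbf T$ balanced with redundancy $M=N_3/n_3$ if its rows are unit vectors and $\mathbf T^H\mathbf T=MI$. In that case define
$$\chi=\frac1M\max_l\sum_{l'}|\langle \mathbf t_l,\mathbf t_{l'}\rangle|^3,\qquad \omega=\frac1{MN_3}\sum_{l,l'}|\langle \mathbf t_l,\mathbf t_{l'}\rangle|^4 .$$

Since $\sum_{l'}|\langle \mathbf t_l,\mathbf t_{l'}\rangle|^2=M$, we have $1/M\le\omega\le\chi\le1$. If $\mathbf T$ concatenates $M$ unitary matrices, and rows from different matrices have inner products of modulus at most $\mu$, then
$$\chi\le\frac{1+(M-1)\mu}{M}.\tag{1}$$

## 3 The Optimal Threshold over All Linear Transforms

### 3.1 The Optimization Program

Each entry belongs to the observed set $\Omega$ independently with probability $p$, independently of $\mathcal M$. The program of [5] is
$$\min_{\mathcal X}\|T(\mathcal X)\|_*\quad\text{s.t.}\quad \mathcal X=\mathcal M\text{ on }\Omega .\tag{2}$$
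Our thresholds belong to the following family of curves, which increases with $s$:
$$p_s(\beta)=1-\frac{(1-\beta)^3}{1+(s-1)\beta}=(2+s)\beta+O(\beta^2).$$
The cubic law is $p_1(\beta)=1-(1-\beta)^3$.

### 3.2 Main Results

**Theorem 3.1 (No transform beats the cubic law).** Let $p<p_1(\beta)$. There is $c>0$ such that, w.h.p., one tensor $\mathcal X$ agrees with $\mathcal M$ on $\Omega$ and satisfies
$$\|T(\mathcal X)\|_*\le(1-c)\|T(\mathcal M)\|_*\qquad\text{for all }N_3\text{ and all }\mathbf T\in\mathbb C^{N_3\times n_3}.$$

**Theorem 3.2 (Slim transforms approach it).** There is an absolute constant $c_0$ with the following property. Let $\mathbf T$ be balanced and put
$$s=\min\big\{4\big(a^2+(1-a^2)\chi\big),\ 1+c_0\chi^{1/4}\big\}.$$
If $p>p_s(\beta)$, then $\mathcal M$ is the unique solution of (2) w.h.p.

**Theorem 3.3 (Redundancy is needed).** In each case below, $\mathcal M$ is w.h.p. not a solution of (2).

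1. $\mathbf T$ is balanced and $p<p_{1+\omega/7}(\beta)$.
2. $\mathbf T$ is square and unitary, $p\le(6-\varepsilon)\beta$, and $\max(\beta,\|\mathbf T\|_\infty)\le\delta$. Here $\varepsilon\in(0,1)$ is arbitrary and $\delta>0$ depends only on $\varepsilon$.

**Remark 3.4 (Sharpness).** For $M$ independent Haar unitary matrices, $\mu\to0$ in probability as $n_3\to\infty$. By (1) and Theorem 3.2, for every $p>p_1(\beta)$ there is an $M$ such that, for all large $n_3$, some concatenation of $M$ unitary matrices succeeds. An explicit choice for odd prime $n_3\ge M$ is
$$\mathbf T_b(l,k)=n_3^{-1/2}e^{2\pi i(bk^2+lk)/n_3},\qquad 0\le b<M,$$
for which Gauss sums give $\mu=n_3^{-1/2}$.

**Remark 3.5 (Data-driven transforms).** In Theorem 3.1, the transform may be arbitrarily slim or ill-conditioned, and it may be chosen after seeing both $\Omega$ and $\mathcal M$. By the triangle inequality, every solution $\hat{\mathcal X}$ has $\|T(\hat{\mathcal X}-\mathcal M)\|_*\ge c\|T(\mathcal M)\|_*$.

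**Remark 3.6 (The square baseline).** The constant $6$ is the one suggested by the Gaussian theory [8, 9]. We include Theorem 3.3(2) to make the comparison rigorous for sampled entries.

### 3.3 Roadmap and Main Challenges of the Proof

We start from the least-squares dual certificate of Candès and Recht [13] in each original slice. Its part outside the tangent space behaves like a Ginibre matrix of variance $\sigma^2$ (Proposition A.2), and $\sigma=1$ exactly on the cubic law.

If $\sigma>1$, the same least-squares problem gives a direction that decreases $\|\mathcal M(\mathbf t)\|_*$ for every $\mathbf t\neq0$. If $\sigma<1$, we add an element of $\ker\mathbf T^H$ that flattens the singular values of the certificate. This is a matrix analogue of Kashin representations [14].

The main difficulty is that exact recovery requires spectral norm bounds with no loss in the constant, for a certificate that is nonlinear in both $\Omega$ and $\mathcal M$. We obtain them by combining approximate freeness of the sampling projection with sharp matrix concentration [15, 16].

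## 4 Examples and Analysis

### 4.1 Padded and Concatenated Transforms

The table bounds the threshold divided by $\beta$, in the limit $\beta\to0$. Starred rows also take $n_3\to\infty$. RUT denotes a Haar random unitary transform, and DCT the discrete cosine transform.

| Transform | Lower bound | Upper bound |
|---|---|---|
| Square DFT, DCT or RUT* | $6$ | $6$ |
| Zero-padded DFT, $N_3=2n_3\ge4$ | $3.09$ | $5.84$ |
| Two concatenated RUTs* | $3.07$ | $5.45$ |
| $M$ concatenated RUTs* | $3+1/(7M)$ | $3+c_0M^{-1/4}$ |
| Best transform* | $3$ | $3$ |

The zero-padded DFT consists of the first $n_3$ columns of the $N_3$-point DFT, rescaled to have unit rows. For $N_3=2n_3$, its even and odd rows form two unitary matrices with $\mu=1/(n_3\sin\frac{\pi}{2n_3})\le1/\sqrt2$. For every $N_3\ge n_3$,
$$\omega=n_3^{-3}\,\#\{k_1+k_2\equiv k_3+k_4 \bmod N_3\}\ge 2/3,$$
where $0\le k_i<n_3$. Thus padding helps, but no amount of padding reaches the cubic law.

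### 4.2 Where the Gain Comes From

In our model, the tangent space projection commutes with $T$. The energies $E_1,E_2$ of [5, Section 4.2] are therefore equal for all transforms with $\mathbf T^H\mathbf T=I$, and they do not detect the gain.

The proof exhibits two other effects. Averaging the matrix signs of many slices shrinks the subgradient that must be certified by the factor $a$. Redundancy also allows unit-variance noise to be represented with spectral norm $1/a$ instead of $2$. The condition $2\sigma<1$ of a square transform becomes $a^{-1}\cdot a\sigma<1$.

## 5 Conclusion

For random Tucker tensors, no choice of transform makes (2) succeed when the missing fraction exceeds $(1-r/n)^3$. For large $n_3$, concatenated unitary transforms come arbitrarily close to this limit. At low rank, the largest possible gain over the usual square transforms is a factor of two.

# Appendices

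Appendix A derives the theorems from Lemma A.1 and Proposition A.2, which are proved in Appendix B. Appendix C lists the limitations.

## A Proofs of Theorems 3.1–3.3

### A.1 The Least-Squares Certificate

Put $n'=n-r$, $q=1-p$ and $d=1-(1-\beta)^2$. A tensor feasible for a larger $\Omega$ is feasible for a smaller one, so in the failure statements we may increase $p$. We therefore assume $p>d$ throughout. Set
$$\gamma=\frac q{p-d},\qquad \sigma^2=\frac{\gamma\beta}{1-\beta}.$$
Then $\sigma$ decreases in $p$, and $s\sigma^2=1$ exactly at $p=p_s(\beta)$.

On $\mathbb C^{n\times n}$, define the projections $R(A)=U_\perp U_\perp^HAV_\perp V_\perp^H$ and $P=I-R$. We identify the range of $R$ with $\mathbb C^{n'\times n'}$. Let $Q_k$ be the projection onto the unobserved entries of slice $k$.

**Lemma A.1.** There is $c>0$ such that $\|PQ_kP\|\le1-c$ w.h.p.

Define
$$K_k=\sum_{j\ge0}(Q_kP)^jQ_k,\qquad L_k=-RK_kP,$$
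and set both to zero if that bound fails for slice $k$. When it holds, $K_k=K_k^H=Q_kK_k$ and $Q_kRK_k=Q_k$. Hence
$$Q_k(P+L_k)=0,\qquad L_k^HL_k=PK_kP.\tag{3}$$

Call a tuple $(\Gamma_k)$ of random $r\times r$ matrices *invariant with variances* $(\theta_k)$ if:

- it is independent of $(U,V,\Omega)$;
- $(\Xi\Gamma_k)_k$ has the same law for every unitary $\Xi$;
- $\|\Gamma_k\|=O(1)$ w.h.p., and $\|\Gamma_k\|_F^2/r\to\theta_k$ in probability.

Let $s_1,\dots,s_{n_3}$ be a free standard semicircular family with trace $\tau$.

**Proposition A.2.** For an invariant tuple, put $Z_k=L_k(U\Gamma_kV^H)$ and $z_k=\sigma\sqrt{\theta_k}\,s_k$.

(a) Every alternating word satisfies
$$\tfrac1{n'}\operatorname{tr}\big(Z_{k_1}Z_{k_2}^H\cdots Z_{k_{2j}}^H\big)=\tau(z_{k_1}\cdots z_{k_{2j}})+o(1).$$

(b) For fixed $\mathbf t$, we have $\|Z(\mathbf t)\|\le2\sigma\big(\sum_k|t_k|^2\theta_k\big)^{1/2}+o(1)$.

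(c) If $\Gamma_k=C_k$, every fixed linear combination $F$ of odd alternating words $Z_{k_1}Z_{k_2}^H\cdots Z_{k_{2j+1}}$ satisfies $\|F(Z)\|\le\|F(z)\|+o(1)$.

For an odd function $f$, let $f[A]$ apply $f$ to the singular values of $A$. For fixed $\mathbf t\ne0$, the one-sided derivative of the nuclear norm at $\mathcal M(\mathbf t)$ in direction $H$ is almost surely
$$\partial_{\mathbf t}(H)=\operatorname{Re}\langle U\operatorname{sgn}[C(\mathbf t)]V^H,H\rangle+\|RH\|_* .\tag{4}$$

### A.2 Chebyshev Expansions

We use the following standard facts [17, 18]. Normalized traces of alternating words in the $C_k$ converge to the traces of the same words in the $s_k$. For unit $\mathbf t$, the singular values of $s(\mathbf t)$ follow the quarter-circle law on $[0,2]$, which has mean $a$.

Let $h_0=1$, $h_1=x$ and $h_{j+1}=xh_j-h_{j-1}$ be the orthonormal polynomials of the semicircle law. Wick products obey the same recursion. So for odd $j$ and unit $\mathbf t$, the element $h_j[s(\mathbf t)]$ is the Wick product of $\mathbf t\otimes\bar{\mathbf t}\otimes\cdots\otimes\mathbf t$.

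The Wick map is a linear isometry into $L^2(\tau)$, and different degrees are orthogonal. In degree $j$, the operator norm is at most $j+1$ times the $L^2$ norm (Bożejko's inequality, see [18]). Thus, for balanced $\mathbf T$, odd $j\ge3$ and scalars $u_l$,
$$\Big\|\sum_lu_lh_j[s(\mathbf t_l)]\Big\|_{L^2}^2=\sum_{l,l'}\bar u_lu_{l'}\langle\mathbf t_l,\mathbf t_{l'}\rangle|\langle\mathbf t_l,\mathbf t_{l'}\rangle|^{j-1}\le M\chi\sum_l|u_l|^2.\tag{5}$$

Write $\operatorname{sgn}=\sum_{j\text{ odd}}a_jh_j$. Here $\sum a_j^2=1$, $a_1=a$ and $a_3=-16/(15\pi)$. Define
$$\Gamma_k=\frac1M\sum_l\overline{T_{lk}}\operatorname{sgn}[C(\mathbf t_l)]=aC_k+\Delta_k,\qquad E_k=U\Gamma_kV^H.\tag{6}$$
Approximate $\operatorname{sgn}$ by polynomials in $L^2$ and apply (5) with $u_l=\overline{T_{lk}}/M$. This shows that $(\Delta_k)$ and $(\Gamma_k)$ are invariant, with variances $\eta_k$ and $\theta_k=a^2+\eta_k$, where
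$$\eta_k\le(1-a^2)\chi,\qquad \frac1{n_3}\sum_k\eta_k=\sum_{j\ge3}\frac{a_j^2}{MN_3}\sum_{l,l'}|\langle\mathbf t_l,\mathbf t_{l'}\rangle|^{j+1}\ge a_3^2\,\omega.\tag{7}$$

### A.3 Proof of Theorem 3.1

Here $\sigma>1$. Take $H_k=-K_k\mathcal M_k$. This direction vanishes on $\Omega$ and does not involve $\mathbf T$. Fix a unit vector $\mathbf t$.

**The derivative is negative.** By Proposition A.2(a), every invariant tuple has $\|Z_k\|_F^2=\gamma\|\Gamma_k\|_F^2+o(n)$. Apply this to the tuples $(\operatorname{sgn}[C(\mathbf t)]\pm t_kC_k)_k$, polarize, and use (3). For the direction $H(\mathbf t)$, the first term of (4) becomes
$$-\gamma\|C(\mathbf t)\|_*+o(n)=-a\sigma^2n'+o(n).$$
Since $RH_k=L_k\mathcal M_k$, the second term is $a\sigma n'+o(n)$. Hence
$$\partial_{\mathbf t}(H(\mathbf t))=-a\sigma(\sigma-1)n'+o(n).\tag{8}$$

**A fixed step suffices.** Suppose a matrix $X$ has $\nu$ singular values in $(0,\zeta)$, and let $\partial_X$ be the derivative of the nuclear norm at $X$. We claim that
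$$\|X+\epsilon H\|_*\le\|X\|_*+\epsilon\,\partial_X(H)+3\epsilon\sqrt\nu\,\|H\|_F+\epsilon^2\|H\|_F^2/\zeta.\tag{9}$$
Removing those $\nu$ singular values changes the sign of $X$ by a partial isometry of rank $\nu$. It also adds $\nu$ rows and columns to the complementary block. So it changes $\partial_X(H)$ by at most $3\sqrt\nu\|H\|_F$, and by the triangle inequality it suffices to treat $\nu=0$.

In singular bases, write $X=\operatorname{diag}(\Sigma,0)$ with $\Sigma\succeq\zeta I$. Then
$$X+\epsilon H=\begin{pmatrix}\Sigma^{1/2}\\ \epsilon H_{21}\Sigma^{-1/2}\end{pmatrix}\Big(\Sigma^{-1/2}\begin{pmatrix}\Sigma+\epsilon H_{11}&\epsilon H_{12}\end{pmatrix}\Big)+\begin{pmatrix}0&0\\0&\epsilon H_{22}\end{pmatrix}-\epsilon^2\begin{pmatrix}0\\H_{21}\end{pmatrix}\Sigma^{-1}\begin{pmatrix}H_{11}&H_{12}\end{pmatrix}.$$
Applying $\|AB\|_*\le\|A\|_F\|B\|_F\le\frac12(\|A\|_F^2+\|B\|_F^2)$ to the first and last terms proves (9).

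**Uniformity.** W.h.p., $\|H(\mathbf t)\|_F=O(\sqrt n)$ for all unit $\mathbf t$. For each fixed unit $\mathbf t$, the quarter-circle law gives $\nu\le\zeta r$ w.h.p. Choose $\zeta$ small and then $\epsilon$ small, and set $\mathcal X_k=\mathcal M_k+\epsilon H_k$. By (8) and (9), w.h.p.
$$\|\mathcal X(\mathbf t)\|_*\le\|\mathcal M(\mathbf t)\|_*-2c'n,$$
where $\epsilon,c'>0$ do not depend on $\mathbf t$.

Both nuclear norms are $O(n)$-Lipschitz in $\mathbf t$. A finite net extends the inequality, with $c'$ in place of $2c'$, to the whole unit sphere. Since $\|\mathcal M(\mathbf t)\|_*=O(n)$ there, homogeneity gives $\|\mathcal X(\mathbf t)\|_*\le(1-c)\|\mathcal M(\mathbf t)\|_*$ for all $\mathbf t$. Summing over the rows of any $\mathbf T$ finishes the proof. ∎

### A.4 Proof of Theorem 3.2

**Optimality condition.** Let $Z_k=L_kE_k$, with $E_k$ from (6). It suffices to find matrices $W_l$ in the range of $R$ such that
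$$\frac1M\sum_l\overline{T_{lk}}W_l=Z_k,\qquad\|W_l\|<1.\tag{10}$$
Indeed, put $Y_l=U\operatorname{sgn}[C(\mathbf t_l)]V^H+W_l$. By (3), the matrix $\sum_l\overline{T_{lk}}Y_l=M(E_k+L_kE_k)$ is supported on the observed entries. So any direction $H$ vanishing on $\Omega$ has $\sum_l\langle Y_l,H(\mathbf t_l)\rangle=0$, and (4) gives
$$\sum_l\partial_{\mathbf t_l}(H(\mathbf t_l))\ge\sum_l(1-\|W_l\|)\,\|RH(\mathbf t_l)\|_* .$$
As $\mathbf T$ is injective, the right side is positive unless $RH_k=0$ for all $k$. In that case $H_k=PQ_kPH_k$, so $H=0$ by Lemma A.1.

**First certificate.** The choice $W_l=Z(\mathbf t_l)$ satisfies the equation in (10). Proposition A.2(b) and (7) give
$$\|W_l\|^2\le4\sigma^2\big(a^2+(1-a^2)\chi\big)+o(1).$$
This proves the theorem for the first value of $s$.

**Flattened certificate.** Let $\ell=\lceil3\chi^{-1/4}\rceil$. Define an odd polynomial $f$ by
$$f(2\cos\vartheta)=\sum_{j\text{ odd}}b_j\cos j\vartheta,\qquad b_j=\frac{4(-1)^{(j-1)/2}}{\pi j}\Big(1-\frac j\ell\Big)_+ .$$
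This is a Fejér mean of $\operatorname{sgn}(\cos\vartheta)$, so $|f|\le1$ on $[-2,2]$. We have $2\cos j\vartheta=(h_j-h_{j-2})(2\cos\vartheta)$, with $h_{-1}=0$. Hence $f=\sum f_jh_j$ with $f_j=(b_j-b_{j+2})/2$. In particular,
$$f_1=a-\frac4{\pi\ell},\qquad|f_j|\le\frac4{\pi j}.$$

Put $\phi(x)=f(x)-f_1x$, $G_k=L_k\mathcal M_k/\sigma$ and $\Pi=\mathbf T\mathbf T^H/M$. Set
$$W_l=Z(\mathbf t_l)+\sigma\sum_{l'}(I-\Pi)_{ll'}\,\phi[G(\mathbf t_{l'})].$$
The equation in (10) still holds, because $\mathbf T^H(I-\Pi)=0$. Writing $Z_k=a\sigma G_k+Z_k^\Delta$ with $Z_k^\Delta=L_k(U\Delta_kV^H)$, we obtain
$$W_l=\sigma f[G(\mathbf t_l)]+\sigma(a-f_1)G(\mathbf t_l)+Z^\Delta(\mathbf t_l)-\sigma\sum_{l'}\Pi_{ll'}\phi[G(\mathbf t_{l'})].$$

Bound the third term by Proposition A.2(b) and (7), and the others by Proposition A.2(c). For the last term, also use (5), Bożejko's inequality and $\sum_{l'}|\Pi_{ll'}|^2=1/M$. This gives
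$$\|W_l\|\le\sigma\Big(1+\frac8{\pi\ell}+2\sqrt\chi+\sqrt\chi\sum_{3\le j\le\ell}\frac{4(j+1)}{\pi j}\Big)+o(1).$$
The square of the bracket is at most $1+c_0\chi^{1/4}$ for an absolute $c_0$. ∎

### A.5 Proof of Theorem 3.3

Let $E_k$ and $\theta_k$ be as in Section A.2.

**Part 1.** Take the feasible direction $H_k=-K_kE_k/\sqrt{\theta_k}$. By (3), (4) and Proposition A.2(a),
$$\frac1{N_3n'}\sum_l\partial_{\mathbf t_l}(H(\mathbf t_l))=a\sigma-\frac{\sigma^2}{n_3}\sum_k\sqrt{\theta_k}+o(1).$$
Since $\theta_k\le1$, we have $\sqrt{\theta_k}\ge a+\eta_k/(1+a)$. By (7) and $a_3^2/(a(1+a))>1/14$, the average of $\sqrt{\theta_k}$ is at least $a(1+\omega/14)$. The derivative is therefore negative w.h.p. when $\sigma^2(1+\omega/7)>1$.

**Part 2.** We may take $p=(6-\varepsilon)\beta$. Then $\sigma^2\to1/(4-\varepsilon)$ as $\beta\to0$. So for small $\delta$ we have $\sigma\ge\sigma_0>1/2$, with $\sigma_0$ depending only on $\varepsilon$.

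Let $f$ be an odd monomial and put $f_1=\int xf$, with integrals taken against the semicircle law. The ratio $f_1/\int|f|$ tends to $2$ as the degree grows. Fix $f$ so that $g=\sigma_0f_1-\int|f|>0$, and put $\phi=f-f_1x$.

Here $\theta_k=1$. Define
$$G_k=L_kE_k/\sigma,\qquad\Psi_k=\sum_l\overline{T_{lk}}\,\phi[G(\mathbf t_l)],\qquad H_k=-\frac{f_1}\sigma K_kE_k+\Psi_k .$$
Then $RH(\mathbf t_l)=f[G(\mathbf t_l)]$, so the derivative of the objective in direction $H$ is at most $-gn_3n'+o(n)$. Replacing $\Psi_k$ by $Q_k\Psi_k$ makes the direction feasible. It remains to bound the cost of this replacement.

In the limit of Proposition A.2(a), the degree-$j$ part of $\Psi_k$ is a multiple of the Wick product of the unit tensor $\sum_l\overline{T_{lk}}\,\mathbf t_l\otimes\bar{\mathbf t}_l\otimes\cdots\otimes\mathbf t_l$, where $j\ge3$. Let $\mathbf t'_l$ be $\mathbf t_l$ with coordinate $k$ set to zero. Replacing every $\mathbf t_l$ by $\mathbf t_l'$ deletes the tensor entries that have some index equal to $k$. The rows are orthonormal, so the deleted part has squared norm at most $j\sum_l|T_{lk}|^4\le j\delta^2$.

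Obtain $\Psi_k'$ from $\Psi_k$ by replacing each $h_j[G(\mathbf t_l)]$ with $\|\mathbf t_l'\|^jh_j[G(\mathbf t_l'/\|\mathbf t_l'\|)]$. Then, w.h.p.,
$$\|\Psi_k-\Psi_k'\|_F\le c_f\delta\sqrt n,\qquad\|\Psi_k'\|_F\le c_f\sqrt n,$$
with $c_f$ depending only on $f$.

The matrix $\Psi_k'$ is independent of $Q_k$. Given $\Psi_k'$, the variable $\|(I-Q_k)\Psi_k'\|_F^2$ has mean $p\|\Psi_k'\|_F^2$. Its variance is at most $\|\Psi_k'\|^2\|\Psi_k'\|_F^2$, which is $O(n)$ by Proposition A.2(b). Hence
$$\|(I-Q_k)\Psi_k\|_F\le c_f\big(\delta+\sqrt p+o(1)\big)\sqrt n.$$
The derivative of the objective is $\sqrt{nn_3}$-Lipschitz in the direction. It therefore changes by at most $c_f(\delta+\sqrt{6\delta}+o(1))nn_3$, which is below $gn_3n'/2$ for small $\delta$. ∎

## B Proofs of the Random Matrix Estimates

### B.1 Tools

We use the matrix Chernoff and Gaussian series bounds [21], and the following results.

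**(T1)** [19, Theorem 4.2, applied to the Hermitian dilation.] Let $X$ be an $N\times N$ matrix function of independent bits, and let $X^x$ be its value after flipping bit $x$. Let $\mathsf V$ be the larger of $\|\sum_x(X-X^x)(X-X^x)^H\|$ and $\|\sum_x(X-X^x)^H(X-X^x)\|$. For even $h$,
$$(\mathbb E\|X-\mathbb EX\|^h)^{1/h}\le\sqrt{2h}\,(2N\,\mathbb E\mathsf V^{h/2})^{1/h}.$$

**(T2)** [16; 15, Theorem 1.4 and Remark 2.6.] Let $X$ be a sum of independent centered $n\times n$ matrices of norm at most $\varrho$. Put $\varsigma^2=\max(\|\mathbb EXX^H\|,\|\mathbb EX^HX\|)$, and let $v^2$ be the norm of the covariance matrix of the entries. Then
$$\mathbb E\|X\|\le2\varsigma+O\big(\sqrt{v\varsigma}\log^{3/4}n+\varrho^{1/3}\varsigma^{2/3}\log^{2/3}n+\varrho\log n\big).$$

**(T3)** [15, Theorem 2.10.] Consider independent centered Hermitian Gaussian matrices $X_k$ of dimension of order $n$, with $\|\mathbb EX_k^2-I\|\to0$ and $v(X_k)=o(\log^{-3/2}n)$. Then $\|F(X)\|\to\|F(s)\|$ almost surely for every noncommutative polynomial $F$.

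**(T4)** [20, Chapter 5.] A function of independent Haar unitaries of dimensions at least $N$, which is $\Lambda$-Lipschitz in the Frobenius norm, deviates from its mean by $u$ with probability at most $2e^{-cNu^2/\Lambda^2}$.

We view operators on $\mathbb C^{n\times n}$ as $n^2\times n^2$ matrices. Call such a matrix *flat* if its norm is $O(1)$ and all its entries are $O(n^{-1/3})$.

Let $F$ be bounded and independent of $U,V$. By (T4), the matrices $UFV^H$, $UFU^H-\frac{\operatorname{tr}F}nI$ and $VFV^H-\frac{\operatorname{tr}F}nI$ have entries $O(n^{-1/3})$, except with probability $e^{-cn^{1/3}}$. Every flatness claim below follows from this. In particular, $A=P-dI$ is flat w.h.p., and we condition on this event.

Put $J=\lfloor\sqrt{\log n}\rfloor$, $Q=Q_k$ and $D=Q-qI$.

### B.2 Approximate Freeness

Asymptotic freeness of random diagonal matrices and incoherent matrices is a known phenomenon [22, 23]. We need an entrywise version for words of growing length.

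**Lemma B.1.** Let $A_0,\dots,A_j$ be deterministic and uniformly flat, with $1\le j\le2J$. Then both
$$\big\|\mathbb E[DA_1D\cdots A_{j-1}D]\big\|\qquad\text{and}\qquad\mathbb E\|A_0DA_1\cdots DA_j\|_\infty$$
are at most $n^{-1/3+o(1)}$.

*Proof.* At the cost of a factor $e^{O(J)}$, assume $\|A_i\|\le1$. Let $h=2\lceil\log n\rceil$. Let $\epsilon_j$ be the largest $L^h$ norm of $\|w\|_\infty$ over words $w$ of the second type in these letters with at most $j$ factors $D$. Thus $\epsilon_0=O(n^{-1/3})$.

Write $w_{<i}$ and $w_{>i}$ for the parts of a word before and after its $i$th random factor. Telescoping gives
$$w-w^x=\pm\sum_iw^x_{<i}\,e_xe_x^T\,w_{>i}=\pm\sum_iw_{<i}\,e_xe_x^T\,w^x_{>i},\tag{11}$$
where the sign is $Q_{xx}-Q^x_{xx}$. Flipping one bit changes probabilities by a bounded factor, and $n^{4/h}=O(1)$. So $\max_x\|w^x_{<i}\|_\infty$ has $L^h$ norm $O(\epsilon_{j-1})$.

Let $w=A_1D\cdots A_{j-1}D$. We have $\mathbb E[D_{xx}w]=pq\,\mathbb E[w|_{Q_{xx}=1}-w|_{Q_{xx}=0}]$. By (11),
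$$\mathbb E[Dw]=pq\sum_i\mathbb E\big[\operatorname{diag}\big((w_{<i}^x)_{xx}\big)_x\;w_{>i}\big],$$
which has norm $O(j\epsilon_{j-1})$.

Now let $w=A_0D\cdots DA_j$. The preceding bound controls the mean of each entry. Since the columns of $w_{>i}$ have norm at most one, (11) gives
$$\Big(\sum_x|w_{uv}-w^x_{uv}|^2\Big)^{1/2}\le\sum_i\max_x\|w^x_{<i}\|_\infty .$$
Applying (T1) to each entry yields $\epsilon_j\le O(j\sqrt h)\,\epsilon_{j-1}$. Finally, $(O(J\sqrt h))^{2J}=n^{o(1)}$. ∎

**Reduced forms.** The identities
$$D^2=(p-q)D+pqI,\qquad A^2=(1-2d)A+d(1-d)I$$
rewrite any word of length $O(J)$ in $P,Q$ as a combination of $I$ and alternating products of $A,D$. The absolute values of the coefficients sum to $e^{O(J)}=n^{o(1)}$.

The same identities hold for two free projections of traces $d$ and $q$, for which distinct alternating products are orthogonal in $L^2(\tau)$. The coefficients can therefore be computed in this free model. In particular, the part of the reduced form without $D$ is the conditional expectation onto $\operatorname{span}(P,R)$.

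Since $d+q<1$, the free model satisfies [17]
$$\lambda:=\|PQP\|=\big(\sqrt{d(1-q)}+\sqrt{q(1-d)}\big)^2<1,\qquad\sum_{j\ge1}\tau\big((PQP)^j\big)=d\gamma.\tag{12}$$
For the second formula, the $S$-transform shows that $\psi(z)=\sum_{j\ge1}\tau((PQP)^j)z^j$ solves $\psi(1+\psi)=z(d+\psi)(q+\psi)$. Now set $z=1$.

### B.3 Proof of Lemma A.1

Write the observed set of the slice as the union of independent Bernoulli sets of rates $p'\in(d,p)$ and $p''>0$. Let $S',S''$ be the projections onto them, and put $Q'=I-S'$. Take $\lambda$ from (12) at rate $p'$.

In the reduced form of $w=(PQ'P)^J$, the coefficients of $I$ and $D$ are $O(\lambda^J)$, as is seen in the free model. Every other term contains $A$. Lemma B.1 and Markov's inequality give, w.h.p.,
$$\max_xw_{xx}\le O(\lambda^J)+n^{-1/4}.$$

Let $\lambda'=(1+\lambda)/2$, and let $\Pi$ be the spectral projection of $PQ'P$ on $(\lambda',1]$. Then $\Pi_{xx}\le(\lambda')^{-J}w_{xx}\le e^{-cJ}$. Since $e^{cJ}\gg\log n$, the matrix Chernoff bound gives $\Pi S''\Pi\succeq\frac{p''}2\Pi$ w.h.p.

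For $y=Py$, we now have
$$\sqrt{1-\lambda'}\,\|y-\Pi y\|_F\le\|S'y\|_F,\qquad\sqrt{p''/2}\,\|\Pi y\|_F\le\|S''y\|_F+\|y-\Pi y\|_F .$$
Hence $\|y\|_F=O(\|(I-Q)y\|_F)$, which is the claim. ∎

### B.4 Covariance Estimates

Consider the four linear maps $\Phi$ that send $\operatorname{vec}(X)\operatorname{vec}(Y)^T$ to
$$XY^T,\qquad X^TY,\qquad X\otimes Y,\qquad X\otimes Y^T.$$
The first two are partial traces, and the last two permute entries. Define $[\![\Sigma]\!]=n^{-1}\max_\Phi\|\Phi(\Sigma)\|$. Then $[\![\Sigma]\!]\le\|\Sigma\|$.

**Lemma B.2.** Condition on $U,V$, and let $B$ be deterministic. The following hold outside the exceptional event of Lemma A.1 and a further event of probability at most $n^{-1/3}$.

1. If $B=PBP$ and $B-bI$ is flat for some $b=O(1)$, then
$$\Big[\!\!\Big[L_kBL_{k'}^H-\delta_{kk'}\frac{\gamma b}{1-d}R\Big]\!\!\Big]\le e^{-cJ}.$$
2. If $B=PBP^T$ is flat, then $[\![L_kBL_{k'}^T]\!]\le e^{-cJ}$.

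*Proof.* By Lemma A.1, we may replace $L_k$ by $\tilde L_k=-R\sum_{j=1}^J(Q_kP)^j$ at a cost of $O(e^{-cJ})$.

*Means.* Because $\tilde L_k=R\tilde L_kP$, its conditional expectation in the free model is zero. So every term of its reduced form contains $D$. Lemma B.1 gives $\|\mathbb E\tilde L_k\|\le n^{-1/3+o(1)}$, which handles $k\ne k'$ by independence.

Let $k=k'$ and suppose $B$ is flat. A factor $A$ adjacent to $B$ acts as a scalar, and so does the factor $A^T$ on the right in case 2. Every term is then an alternating product of $D$ and flat matrices, containing $D$. Its mean is again at most $n^{-1/3+o(1)}$ in norm.

In case 1, the matrix $B-(b/d)P$ is flat, so it remains to treat $B=P$. By (3) and (12), $\tilde L_k\tilde L_k^H$ has trace $d\gamma+O(e^{-cJ})$ in the free model. It is supported on $R$, so its part without $D$ is $(\frac{d\gamma}{1-d}+O(e^{-cJ}))R$. Lemma B.1 bounds the mean of the rest.

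*Fluctuations.* Our operator is a sum of $J^2$ words $w$, each with at most $2J$ random factors. By the second form in (11), $w-w^x$ is a sum of terms $\pm\operatorname{vec}(X_{ix})\operatorname{vec}(Y_{ix})^T$, with $\operatorname{vec}X_{ix}=w_{<i}e_x$ and $\|Y_{ix}\|_F=O(1)$.

For each such term, $\Phi(\cdot)\Phi(\cdot)^H$ is at most a constant times $X_{ix}X_{ix}^H$, $X_{ix}^T\overline{X_{ix}}$ or $X_{ix}X_{ix}^H\otimes I$. Summing over $x$ produces a partial trace of $w_{<i}w_{<i}^H$, of norm $O(n)$. The first form in (11) treats $\Phi(\cdot)^H\Phi(\cdot)$ in the same way. Thus $\mathsf V=O(J^6n)$ in (T1).

Take $h=6$ and $N\le n^2$ there. By Markov's inequality, the fluctuation exceeds $n^{-1/12}$ in the norm $[\![\cdot]\!]$ with probability at most $n^{-1/2+o(1)}$. ∎

### B.5 Proof of Proposition A.2

Both partial traces of $R$ equal $n'$ times the identity on the corresponding $n'$-dimensional space. Also,
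$$\frac{\gamma\,n'r}{(1-d)n^2}\to\sigma^2.\tag{13}$$

**Part (c).** Condition on $U,V,\Omega$. The $Z_k$ are independent centered Gaussian matrices with covariances $r^{-1}L_kBL_k^H$, where $B(X)=UU^HXVV^H$. These covariances have norm $O(1/n)$.

Lemma B.2 with $b=r^2/n^2$ shows that $\mathbb EZ_kZ_k^H$ and $\mathbb EZ_k^HZ_k$ equal $\sigma^2I+o(1)$ in norm. So (T3) applies to the Hermitian dilations of $Z_k/\sigma$. The matrix $F(Z)$ is the upper right block of the same polynomial in the dilations of $Z_k$, which proves (c).

**Part (b).** Split $\{1,\dots,r\}$ into $m=\lceil\log^{20}n\rceil$ blocks of nearly equal sizes $r_i$. Let $U^i$ and $\Gamma_k^i$ be the corresponding column and row blocks. By invariance, we may multiply the $i$th row block of every $\Gamma_k$ on the left by an independent Haar unitary $\Xi_i$. Condition on everything except the $\Xi_i$. Then
$$Z(\mathbf t)=\sum_iX_i,\qquad X_i=\sum_kt_kL_k(U^i\Xi_i\Gamma_k^iV^H),$$
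and the $X_i$ are independent and symmetrically distributed.

The covariance of $X_i$ is
$$r_i^{-1}\sum_{k,k'}t_k\bar t_{k'}L_kB^i_{kk'}L_{k'}^H,\qquad B^i_{kk'}(X)=U^i(U^i)^HX\,V(\Gamma_{k'}^i)^H\Gamma_k^iV^H.$$
Lemma B.2 applies to all these operators simultaneously w.h.p., with $b=r_i\langle\Gamma^i_{k'},\Gamma^i_k\rangle/n^2$. Hence both $\mathbb EX_iX_i^H$ and $\mathbb EX_i^HX_i$ equal
$$\frac{\gamma n'}{(1-d)n^2}\sum_k|t_k|^2\|\Gamma_k^i\|_F^2\;I+O(me^{-cJ}),$$
which has norm $O(1/m)$. Summing over $i$ and using (13), the parameters in (T2) satisfy
$$\varsigma^2=\sigma^2\sum_k|t_k|^2\theta_k+o(1),\qquad v^2=O(m^2/n).$$

To bound the summands, we use the standard comparison of Haar and Gaussian matrices. If $G$ is an independent $r_i\times r_i$ Ginibre matrix, then $\Xi_i(G^HG)^{1/2}$ is Ginibre and $\mathbb E(G^HG)^{1/2}=(a+o(1))I$. Jensen's inequality and the Gaussian series bound give $\mathbb E\|X_i\|=O(\sqrt{\log n/m})$. By (T4), $\|X_i\|\le\log^{-9}n$ except with probability $e^{-\sqrt n}$.

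Replace $X_i$ by zero when this bound fails. This keeps it centered and does not increase $\varsigma$ or $v$. It changes $\mathbb E\|Z(\mathbf t)\|$ by $o(1)$, since always $\|X_i\|=O(\sqrt n)$. Now (T2) gives $\mathbb E\|Z(\mathbf t)\|\le2\varsigma+o(1)$, and (T4) proves (b).

**Part (a).** We derive the Schwinger–Dyson recursion. Replace $\Gamma_k$ by $\Xi\Gamma_k$ with one independent Haar unitary $\Xi$, and put $E_k=U\Xi\Gamma_kV^H$. Expectations below are over $\Xi$ only.

The map $\Xi\mapsto Z_k$ is $O(1)$-Lipschitz. By (b) and (T4), w.h.p. all fixed conditional moments of $\|Z_k\|$ are bounded. Normalized traces of words are $O(n^{-1/2})$-Lipschitz where these norms are bounded, so they concentrate.

Let $(\xi_\alpha)$ be an orthonormal basis of the real space of skew-Hermitian $r\times r$ matrices. Then $\sum_\alpha(\xi_\alpha)_{ij}(\xi_\alpha)_{i'j'}=-\delta_{ij'}\delta_{ji'}$. Let $\nabla_\alpha$ differentiate along $\Xi\mapsto e^{u\xi_\alpha}\Xi$. Since $\sum_\alpha\nabla_\alpha^2Z_k=-rZ_k$, integration by parts gives
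$$\mathbb E\operatorname{tr}(Z_kF)=\frac1r\sum_\alpha\mathbb E\operatorname{tr}(\nabla_\alpha Z_k\,\nabla_\alpha F)\tag{14}$$
for every word $F$. The same basis identity gives
$$\sum_\alpha\operatorname{vec}(\nabla_\alpha Z_k)\operatorname{vec}(\nabla_\alpha Z_{k'})^H=L_kBL_{k'}^H,\qquad B(X)=UU^HXE_{k'}^HE_k,$$
$$\sum_\alpha\operatorname{vec}(\nabla_\alpha Z_k)\operatorname{vec}(\nabla_\alpha Z_{k'})^T=L_kB'L_{k'}^T,\qquad B'(X)=-E_{k'}X^TE_k.$$

The operators $B,B'$ are independent of $\Omega$. W.h.p. they satisfy cases 1 and 2 of Lemma B.2 respectively, with $b=r\langle\Gamma_{k'},\Gamma_k\rangle/n^2$. The errors in that lemma are also bounded uniformly in $\Xi$, so their conditional second moments are $o(1)$.

Expand $\nabla_\alpha F$ in (14) by the product rule. Each term has the form
$$\sum_\alpha\operatorname{tr}\big(\nabla_\alpha Z_k\,F_1\,(\nabla_\alpha Z_{k'})^HF_2\big)\quad\text{or}\quad\sum_\alpha\operatorname{tr}\big(\nabla_\alpha Z_k\,F_1\,\nabla_\alpha Z_{k'}\,F_2\big).$$
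These are bilinear forms in the entries of $F_1,F_2$, whose matrices are given by the last two maps $\Phi$. Replacing the operator by its approximation from Lemma B.2 therefore costs $o(n)\|F_1\|_F\|F_2\|_F$, which is $o(n^2)$ in expectation. The operator $R$ contributes $\operatorname{tr}F_1\operatorname{tr}F_2$ to the first form.

Write $\overline{\operatorname{tr}}=\operatorname{tr}/n'$. By (13) and concentration,
$$\mathbb E\,\overline{\operatorname{tr}}(Z_{k_1}\cdots Z_{k_{2j}}^H)=\sigma^2\theta_{k_1}\sum_{\substack{i\text{ even}\\k_i=k_1}}\mathbb E\,\overline{\operatorname{tr}}(Z_{k_2}^H\cdots Z_{k_{i-1}})\;\mathbb E\,\overline{\operatorname{tr}}(Z_{k_{i+1}}\cdots Z_{k_{2j}}^H)+o(1).$$
This is the moment recursion of the free semicircular family $(z_k)$. Induction on $j$, using cyclicity of the trace, proves (a). ∎

## C Limitations

- The cubic law concerns program (2) on the model of Definition 2.1. It is not an information-theoretic bound, and it does not limit gains on tensors whose rank a transform can reduce.
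- The results are asymptotic in $n$, with $n_3$ and $\beta$ fixed.
- We do not determine the threshold at a given finite redundancy. For large $n_3$, the gap between $M$ concatenated RUTs and the cubic law lies between orders $M^{-1}$ and $M^{-1/4}$.
- The factor of two is measured against square unitary transforms with small entries. For square transforms that are not unitary, we prove only Theorem 3.1.
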